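\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\KS}{\mathcal{K}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\KRS}{\mathcal{KR}}
\newcommand{\VS}{\mathcal{V}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\mus}{\mu_*}
\DeclareMathOperator{\spa}{span}

\title{A short proof of the convergence rates of rational Krylov
methods under the discrepancy principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregation method and the RatCG method treat a linear ill-posed
problem in Hilbert spaces by minimizing the residual over spaces built
from Tikhonov solutions with parameters $\alpha_i$. Kindermann proved
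that, under a H\"older source condition of any order $\mu>0$ and with the
discrepancy principle as stopping rule, both methods have an error of the
optimal order $\delta^{\mu/(\mu+1/2)}$ in the noise level $\delta$,
provided that the $\alpha_i$ are bounded below by a positive constant. We
give a short, self-contained proof of this theorem. It rests on one
comparison function, obtained by moving the roots of the last residual
function, and it needs no orthogonal polynomials. The same proof gives the
rate under the weaker condition $\alpha_i\ge c\,\delta^{1/(\mu+1/2)}$,
which Kindermann conjectured to be sufficient.
\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between Hilbert spaces. We want
to recover the minimum-norm solution $\xd$ of $Ax=y$ from data $\yd$ with
$\|\yd-y\|\le\delta$. Tikhonov regularization approximates $\xd$ by
\begin{equation}\label{tik}
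 x_\alpha^\delta:=(A^*A+\alpha I)^{-1}A^*\yd,\qquad \alpha>0 .
\end{equation}
Once \eqref{tik} has been evaluated for several parameters $\alpha_i$, one
can minimize $\|Ax-\yd\|$ over the span of the results. This is the
\emph{aggregation method}, which goes back to \cite{CPX}; we use the form
studied in \cite{KZ,Kin}. The \emph{RatCG method} of Kindermann and
Zellinger \cite{KZ} enlarges its search space alternately by a Krylov vector
and by a Tikhonov solution.

Suppose that $\xd$ lies in the range of $(A^*A)^\mu$ for some $\mu>0$ and
that either method is stopped by the discrepancy principle with a factor
$\tau>1$. Kindermann \cite[Theorem~1]{Kin} showed that the error is then
$O(\delta^{\mu/(\mu+1/2)})$ if $\alpha_i\ge c_0>0$, under two mild further
conditions on the data and the parameters. The purpose of this article is a
simpler proof. In the same setting, Theorem~\ref{main} gives the following.
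\begin{itemize}
\item The error is at most a constant times
 $\delta^{\mu/(\mu+1/2)}+\delta/\sqrt{\min_i\alpha_i}$, the minimum being
 taken over the parameters used. This contains Kindermann's theorem.
\item Hence $\alpha_i\ge c\,\delta^{1/(\mu+1/2)}$ suffices for the optimal
 rate, as conjectured in \cite{Kin}.
\item The bound holds for every element of the final search space whose
 residual norm is at most $\tau\delta$, not only for the minimizer.
\end{itemize}

The main tool is a pointwise comparison of rational functions. We take the
residual function at the stopping index $n$, push its small roots outwards
to a common point, and delete one linear factor from its numerator and one
from its denominator. The result is admissible in step $n-1$. If the
reciprocals of the original roots and poles had too large a sum in modulus,
the new function would already satisfy the stopping criterion. So this sum
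is bounded, and a standard spectral splitting yields the rate.

The earlier proofs go back to Nemirovskii's analysis \cite{Nem} of conjugate
gradients for the normal equations (CGNE); see \cite{Hanke} and
\cite[Chapter~7]{EHN}. They bound the derivative $|r_{n-1}'(0)|$ of the
residual function by orthogonality. In a second argument they bound the
increment $|r_n'(0)|-|r_{n-1}'(0)|$, by testing step $n-1$ with a multiple
of $(r_{n-1}-r_n)/\lambda$ and locating the roots of this function. Grimm
\cite{Grimm} carried this over to rational Krylov spaces with one repeated
pole. With varying poles the measure of orthogonality changes from step to
step, and \cite{Kin} follows the roots along a homotopy of measures by means
of Markov's theorem. For CGNE, Hucker and Rei{\ss} \cite{HR} avoid the
increment by interpolating between iterates; they retain the estimates that
come from orthogonality. Our argument has no increment to estimate, and it
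uses neither orthogonality nor the reality or interlacing of the roots.

We take from these works the plan of controlling the error through a
quantity like $|r_n'(0)|$ and of testing step $n-1$; Lemma~\ref{error} is a
variant of \cite[Lemma~7.11]{EHN}. Decreasing the modulus of a polynomial by
moving its roots is Fej\'er's idea \cite{Fejer}, and estimates for products
of factors $(1+c\lambda)^{-1}$ are familiar from iterated Tikhonov
regularization \cite{HG}. The new step, as far as we know, is
Lemma~\ref{clip} and its use in Lemma~\ref{bound}. Apart from the spectral
theorem, everything that we need is proved below.

\section{Preliminaries}
Throughout, $\delta>0$, $y=A\xd$ and $\|\yd-y\|\le\delta$. Let
$\alpha_1,\alpha_2,\ldots$ be distinct positive numbers, and put
\begin{gather*}
 \KS^n:=\spa\{(A^*A)^lA^*\yd : 0\le l<n\},\qquad
 \RS^n:=\spa\{x_{\alpha_i}^\delta: 1\le i\le n\},\\
 \KRS^n:=\RS^{\lfloor n/2\rfloor}+\KS^{\lceil n/2\rceil}.
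\end{gather*}
The $n$th iterates $x_{\RS,n}^\delta$ of the aggregation method and
$x_{\KRS,n}^\delta$ of the RatCG method minimize $\|Ax-\yd\|$ over $\RS^n$
and $\KRS^n$, respectively; for $n=0$ they are zero. These spaces are
finite-dimensional subspaces of $N(A)^\perp$. The minimizers therefore exist
and are unique, even if the dimension is less than $n$.

\subsection{Representation}
We treat both methods at once. Let $\PS^n$ denote the polynomials of degree
at most $n$ over the scalar field of $X$, with $\PS^{-1}=\{0\}$. Given numbers
$a_1,a_2,\ldots\ge0$, define
\[
 q_n(\lambda):=\prod_{j=1}^n(1+a_j\lambda),\qquad
 \VS^n:=\bigl\{g(A^*A)A^*\yd : g=p/q_n,\ p\in\PS^{n-1}\bigr\}.
\]
For $x=g(A^*A)A^*\yd$ we have $\yd-Ax=r(AA^*)\yd$, where
$r(\lambda):=1-\lambda g(\lambda)$. If $g=p/q_n$ with $p\in\PS^{n-1}$, we
call $r$ a \emph{residual function of $\VS^n$}. The following facts are
essentially those of \cite[Section~2.1]{KZ}.

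\begin{proposition}\label{rep}
{\rm(i)} For $a_j=1/\alpha_j$ we have $\VS^n=\RS^n$. For $a_{2i-1}=0$,
$a_{2i}=1/\alpha_i$ we have $\VS^n=\KRS^n$.

{\rm(ii)} Every residual function of $\VS^n$ has the form
\begin{equation}\label{res}
 r(\lambda)=\prod_{j=1}^n\frac{1-t_j\lambda}{1+a_j\lambda},
 \qquad t_j\in\mathbb{C},
\end{equation}
and every choice of real $t_j$ gives a residual function of $\VS^n$.
\end{proposition}
\begin{proof}
(i) In both cases $\RS^n$ or $\KRS^n$ is generated by $n$ linearly
independent functions of the form $(\lambda+\alpha_i)^{-1}$ or $\lambda^l$.
They belong to the $n$-dimensional space $\PS^{n-1}/q_n$, so they span it.

(ii) We have $r=(q_n-\lambda p)/q_n$, and $p\mapsto q_n-\lambda p$ maps
$\PS^{n-1}$ onto the polynomials in $\PS^n$ with value $1$ at $0$. Factorize
the numerator, allowing $t_j=0$.
\end{proof}

With \eqref{res} we associate the number
\begin{equation}\label{defT}
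 T:=\sum_{j=1}^n(|t_j|+a_j).
\end{equation}
When all $t_j$ are nonnegative, this is the classical quantity $|r'(0)|$.

\section{Convergence results}
From now on we assume the source condition
\begin{equation}\label{sc}
 \xd=(A^*A)^\mu w,\qquad \|w\|\le\rho,\qquad \mu,\rho>0,
\end{equation}
write $\mus:=\mu+\frac12$, and fix $\tau>1$. Splitting
$\yd=(\yd-y)+A(A^*A)^\mu w$, we get for every bounded Borel function $\phi$
on $[0,\|A\|^2]$
\begin{equation}\label{filter}
 \|\phi(AA^*)\yd\|\le\delta\,\sup_\lambda|\phi(\lambda)|
   +\rho\,\sup_\lambda\lambda^{\mus}|\phi(\lambda)| .
\end{equation}
The first lemma reduces the error estimate to a bound for $T$.

\begin{lemma}\label{error}
Let $x\in\VS^n$ have the residual function \eqref{res}, and let
$\|Ax-\yd\|\le\tau\delta$. If $\gamma>0$ and $\gamma T\le1$, then
\[
 \|x-\xd\|\le(\tau+3)\,\delta\gamma^{-1/2}+3\rho\gamma^\mu .
\]
\end{lemma}
\begin{proof}
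For $\lambda\ge0$, the $j$th factor in \eqref{res} differs from $1$ by at
most $(|t_j|+a_j)\lambda$. Hence
$|1-r(\lambda)|\le e^{T\lambda}-1\le2\lambda/\gamma$ on $[0,\gamma]$, so
that $x=g(A^*A)A^*\yd$ with $|g|\le2/\gamma$ on $[0,\gamma]$. Let $E$ be the
spectral projector of $A^*A$ for this interval. Then
\begin{align*}
 \|Ex\|&\le\tfrac{2}{\gamma}\|EA^*\yd\|
   \le\tfrac2\gamma\bigl(\gamma^{1/2}\delta+\gamma^{\mu+1}\rho\bigr),
 \qquad \|E\xd\|\le\rho\gamma^\mu,\\
 \|(I-E)(x-\xd)\|&\le\gamma^{-1/2}\|Ax-y\|\le(\tau+1)\,\delta\gamma^{-1/2}.
\end{align*}
Add the three estimates.
\end{proof}

\section{Estimates for the discrepancy principle}
The discrepancy principle stops at the first index $n_*$ at which the
minimal residual norm falls below $\tau\delta$. If $n_*\ge1$, then $n=n_*$
and the corresponding iterate $x\in\VS^n$ satisfy
\begin{equation}\label{dp}
 \|Ax-\yd\|\le\tau\delta\le\|Az-\yd\|\qquad\text{for all } z\in\VS^{n-1}.
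\end{equation}
This is the only property of the iterate that we use.

\subsection{Moving the roots}
The next lemma is purely algebraic. It trades a residual function of $\VS^n$
for one of $\VS^{n-1}$ that is smaller on a half-line.

\begin{lemma}\label{clip}
Let $n\ge1$ and $L>0$, and let $r$ and $T$ be as in \eqref{res} and
\eqref{defT}. There are $b\ge0$ and $s_1,\ldots,s_{n-1}\in[0,b]$ such that
\[
 f(\lambda):=\prod_{j=1}^{n-1}\frac{1-s_j\lambda}{1+a_j\lambda}
 \qquad\text{and}\qquad S:=\sum_{j=1}^{n-1}(s_j+a_j)
\]
satisfy
\begin{gather}
 T\le S+(L+1)(b+a_n),\label{sum}\\
 |f(\lambda)|\le|r(\lambda)|/L\qquad\text{whenever } b\lambda>1.\label{tail}
\end{gather}
\end{lemma}
\begin{proof}
Number the $t_j$ so that $|t_n|$ is largest. Let $b\ge0$ be the smallest
number with
\[
 \Delta:=\sum_{j=1}^n\max\{|t_j|-b,0\}\le L(b+a_n),
\]
and put $s_j:=\min\{|t_j|,b\}$ for $j\le n$, so that
$\Delta=\sum_{j\le n}(|t_j|-s_j)$. If $b>0$, then $\Delta=L(b+a_n)>0$ by
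continuity, and so $|t_n|>b$. Thus $s_n=b$, whether or not $b=0$. It follows
that $T=S+b+a_n+\Delta$, which gives \eqref{sum}.

Now let $b\lambda>1$; in particular $b>0$. For each $j$,
\[
 |1-t_j\lambda|\ge\bigl|1-|t_j|\lambda\bigr|
 =|1-s_j\lambda|\Bigl(1+\frac{(|t_j|-s_j)\lambda}{b\lambda-1}\Bigr),
\]
where the equality holds because $s_j=|t_j|$ or $s_j=b$. Multiply these
inequalities, use $\prod(1+u_j)\ge\sum u_j$ for $u_j\ge0$, and cancel
$|1-s_n\lambda|=b\lambda-1$. After division by $q_n(\lambda)$ we obtain
\[
 |r(\lambda)|\ge\frac{\Delta\lambda}{1+a_n\lambda}\,|f(\lambda)|
 =L\,\frac{b\lambda+a_n\lambda}{1+a_n\lambda}\,|f(\lambda)|
 \ge L|f(\lambda)|.\qedhere
\]
\end{proof}

\subsection{The main convergence result}
We now test step $n-1$ with $f$. Put
\[
 L:=\frac{2\tau}{\tau-1},\qquad D:=\mus+2(L+1),\qquad
 \epsilon_0:=\Bigl(\frac{(\tau-1)\delta}{3\rho}\Bigr)^{1/\mus}.
\]

\begin{lemma}\label{bound}
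Let $n\ge1$, and let $x\in\VS^n$ satisfy \eqref{dp} and have the residual
function \eqref{res}. If $0<\epsilon\le\epsilon_0$ and $\epsilon a_j\le1$ for
all $j\le n$, then $\epsilon T\le D$.
\end{lemma}
\begin{proof}
Take $b$, $f$ and $S$ from Lemma~\ref{clip}, and let
$J:=\{\lambda\ge0: b\lambda\le1\}$. On $J$ we have
$0\le1-s_j\lambda\le(1+s_j\lambda)^{-1}$, and so
\begin{equation}\label{head}
 0\le f(\lambda)\le\prod_{j=1}^{n-1}\frac1{(1+s_j\lambda)(1+a_j\lambda)}\le1 .
\end{equation}
By Proposition~\ref{rep}, $f$ is a residual function of $\VS^{n-1}$. We
apply \eqref{filter} to the part of $f$ on $J$ and \eqref{tail} to the rest.
Both halves of \eqref{dp} then give
\[
 \tau\delta\le\|f(AA^*)\yd\|
 \le\delta+\rho\sup_{\lambda\in J}\lambda^{\mus}f(\lambda)
   +\frac{\tau\delta}{L}.
\]
Since $\tau/L=(\tau-1)/2$, the supremum is at least
$(\tau-1)\delta/(2\rho)>\epsilon^{\mus}$. Fix $\lambda\in J$ with
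\[
 (\lambda/\epsilon)^{\mus}f(\lambda)>1 .
\]
As $f(\lambda)\le1$, we have $\lambda>\epsilon$, and therefore
$\epsilon b<1$. So all the numbers $s_j$ and $a_j$ lie in $[0,1/\epsilon]$.
For $c$ in this interval, Bernoulli's inequality gives
$1+c\lambda\ge(1+\lambda/\epsilon)^{\epsilon c}
\ge(\lambda/\epsilon)^{\epsilon c}$. By \eqref{head},
$f(\lambda)\le(\lambda/\epsilon)^{-\epsilon S}$, and the choice of $\lambda$
forces $\epsilon S<\mus$. Now \eqref{sum} yields $\epsilon T\le\mus+2(L+1)$.
\end{proof}

\begin{theorem}\label{main}
Let $\delta>0$, $\|\yd-y\|\le\delta$ and $\tau>1$, and let the source
condition \eqref{sc} hold. There is a constant $C$, depending only on $\mu$
and $\tau$, such that for $n\ge1$ every $x\in\VS^n$ with \eqref{dp} satisfies
\begin{equation}\label{est}
 \|x-\xd\|\le C\Bigl(\rho^{\frac1{2\mu+1}}\delta^{\frac{\mu}{\mu+1/2}}
   +\sqrt a\,\delta\Bigr),\qquad a:=\max_{j\le n}a_j .
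\end{equation}
In particular, let $x$ be $x_{\RS,n_*}^\delta$ or $x_{\KRS,n_*}^\delta$,
where $n_*\ge1$ is the stopping index of the respective method under the
discrepancy principle. If, for some $c>0$, the parameters used satisfy
\begin{equation}\label{choice}
 \alpha_i\ge c\,\delta^{1/\mus},
\end{equation}
then
\begin{equation}\label{rate}
 \|x-\xd\|\le C\bigl(\rho^{\frac1{2\mu+1}}+c^{-1/2}\bigr)\,
 \delta^{\frac{\mu}{\mu+1/2}} .
\end{equation}
If $\alpha_i\ge c_0>0$ and $\delta\le\delta_0$, then \eqref{choice} holds
with $c=c_0\delta_0^{-1/\mus}$.
\end{theorem}
\begin{proof}
Define $\epsilon$ by $1/\epsilon=1/\epsilon_0+a$. By Lemma~\ref{bound}, we
may take $\gamma=\epsilon/D\le\epsilon_0$ in Lemma~\ref{error}, which gives
\[
 \|x-\xd\|\le(\tau+3)\sqrt D\,\bigl(\epsilon_0^{-1/2}+\sqrt a\,\bigr)\delta
   +3\rho\epsilon_0^\mu .
\]
Both $\delta\epsilon_0^{-1/2}$ and $\rho\epsilon_0^\mu$ equal
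$\rho^{1/(2\mu+1)}\delta^{\mu/\mus}$ up to factors depending only on $\mu$ and
$\tau$. This proves \eqref{est}. For the two methods, choose the $a_j$ as in
Proposition~\ref{rep}(i). Then \eqref{choice} gives
$\sqrt a\,\delta\le c^{-1/2}\delta^{1-1/(2\mus)}=c^{-1/2}\delta^{\mu/\mus}$,
and \eqref{rate} follows.
\end{proof}

\begin{remark}
The case $\alpha_i\ge c_0$, $\delta\le\delta_0$ is \cite[Theorem~1]{Kin}.
That theorem also assumes $\|\yd\|\ge\tau_2\delta$ for some $\tau_2>\tau$
and $\alpha_n^{-1}\le c_{it}\sum_{i<n}\alpha_i^{-1}$ for some constant
$c_{it}$; we need neither condition. (Its stopping rule cannot be met for
$\delta=0$.) Condition \eqref{choice} is the one conjectured there. The
choices $a_j=0$ and $a_1=0$, $a_2=a_3=\cdots>0$ in \eqref{est} recover the
optimal rates for CGNE \cite{Nem} and, as $\delta\to0$, for Grimm's method
\cite{Grimm}.
\end{remark}

\begin{remark}
The stopping index always exists. If $\|\yd\|<\tau\delta$, then $n_*=0$, and
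Lemma~\ref{error} with $T=0$ and $\gamma=\epsilon_0$ gives the optimal rate
for $x=0$. Otherwise $A\ne0$, and we may take all $t_j=\|A\|^{-2}$ in
\eqref{res}. By \eqref{filter}, the minimal residual norm in step $n$ is at
most
\[
 \delta+\rho\max_{0\le\lambda\le\|A\|^2}
 \lambda^{\mus}\bigl(1-\lambda/\|A\|^2\bigr)^n,
\]
which tends to $\delta<\tau\delta$ as $n\to\infty$.
\end{remark}

\begin{remark}
For the aggregation method, the last term in \eqref{est} cannot be omitted.
Let $\alpha_1\le1$ and $\tau\delta\le1$. On $\mathbb{R}^2$ take
$A=\operatorname{diag}(1,\sqrt{\alpha_1})$, $\xd=w=(1,0)$ and
$\yd=(1,\delta)$. Then
\[
 x_{\alpha_1}^\delta
 =\Bigl(\frac1{1+\alpha_1},\frac{\delta}{2\sqrt{\alpha_1}}\Bigr).
\]
The element $(1+\alpha_1)x_{\alpha_1}^\delta$ has residual norm
$(1-\alpha_1)\delta/2$, so $n_*=1$. The iterate is
$\theta x_{\alpha_1}^\delta$ with
$\theta=\langle Ax_{\alpha_1}^\delta,\yd\rangle/\|Ax_{\alpha_1}^\delta\|^2\ge1$,
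and its error is at least $\delta/(2\sqrt{\alpha_1})$. Thus no optimal-order
bound that is uniform in $A$ can hold if $\alpha_1\delta^{-1/\mus}\to0$.
\end{remark}

\section{Conclusion}
Under a H\"older source condition and the discrepancy principle, the
aggregation method and the RatCG method attain the optimal rate whenever
$\alpha_i\ge c\,\delta^{1/(\mu+1/2)}$, and in particular, as $\delta\to0$,
when the parameters have a fixed positive lower bound. The proof uses only
the product form \eqref{res} of the residual function and the two
inequalities \eqref{dp}. For this reason the last least-squares problem need
not be solved exactly: any element of the final search space with residual
norm at most $\tau\delta$ has the same error bound.

\end{document}
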